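# Learning a General Metric Reduces to Triplet Classification under Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online similarity learners such as OASIS and OMKS gain speed by giving up the constraints of a metric. Their scores are asymmetric, and a vote among several kernels need not be transitive. We show that a metric can be recovered afterwards at little cost in accuracy. We assume that the three images of a triplet are drawn independently from one distribution, and that the true relevance is symmetric, possibly with ties, with each image most relevant to itself. We give a label-free reduction that turns any triplet predictor of error $\varepsilon$ into a metric of expected error $O(\varepsilon\log\frac1\delta\log\log\frac1\delta)+\delta$. It uses $\mathrm{poly}(1/\delta)$ unlabeled images and evaluates any distance in $\mathrm{poly}(1/\delta)$ time. With unrestricted computation, but still $\mathrm{poly}(1/\delta)$ calls to the predictor, the error becomes $2\varepsilon+\delta$. The factor 2 is optimal for label-free reductions, and any asymptotic improvement of the efficient factor would beat Seymour's approximation ratio for minimum feedback arc set. The output is a general metric, not a Mahalanobis or low-dimensional one.

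**Index Terms**—Metric learning, similarity search, learning reductions, multiple kernel learning, feedback arc set, property testing

## 1 Introduction

A proximity function for image retrieval is usually learned from triplets, each stating that a query is closer to one image than to another. Distance metric learning maintains a metric throughout training, which is expensive. Similarity learning drops this constraint and treats triplets as examples for a binary classifier. OASIS [1] does so with a bilinear form. The Online Multiple Kernel Similarity (OMKS) method of Xia, Hoi, Jin and Zhao [2] does so with one operator per kernel, and its analysis controls the mistakes of a weighted vote among the kernels.

This raises a basic question. Is learning a metric harder than predicting triplets, or does every accurate predictor yield an accurate metric?

The obvious repairs fail. If $r$ is the true relevance, the score $S(x,y)=r(x,y)+c(x)$ predicts every triplet correctly, while $S(x,y)+S(y,x)$ can be dominated by the arbitrary term $c(y)$. Sorting the answers to each query restores transitivity. But the distance between $x$ and $y$ occurs in two lists, so conflicts remain along cycles that pass through many queries. Even the metric closest to the predictor may be a poor choice, because the predictor is arbitrary on triplets that the truth leaves tied. With many classes, most triplets are tied.

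We answer the question for triplets of independently drawn images and symmetric relevance in which each image is most relevant to itself. Our contributions are as follows.

- We convert any predictor of error $\varepsilon$ into a metric of expected error $O(\varepsilon\log\frac1\delta\log\log\frac1\delta)+\delta$ in $\mathrm{poly}(1/\delta)$ time (Theorem 1). The reduction uses no labels and applies to unseen images. Its bounds do not depend on the number of images or their dimension.
- We show that the best factor for label-free reductions is exactly 2 when computation is unrestricted. We also show that an efficient reduction approximates minimum feedback arc set within essentially its own factor (Theorems 2 and 3).
- We transfer the guarantee of the OMKS vote to a metric. We also prove that consistency of triplet answers with a metric can be tested on polynomially many random images (Corollaries 1 and 2).

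Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 constructs the reduction, Section 5 proves the theorems, and Section 6 gives two consequences. Section 7 concludes.

## 2 Related Work

The relevant work falls into three groups.

### 2.1 Metric Learning from Triplets

A system of triplet answers comes from a metric exactly when the directed graph that it defines on pairs is acyclic [3], [4]. McFee and Lanckriet [3] prune this graph to an acyclic one before fitting a multiple kernel embedding. Wang et al. [5] rewrite particular metric learning objectives as classification problems. Kleindessner and von Luxburg [6] build kernels from triplets and landmarks. Generalization bounds are known for norm-bounded linear and kernel metrics [7], [8]. None of these works bounds the error of a metric by that of an arbitrary predictor.

### 2.2 Reductions from Ranking to Classification

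Cohen, Schapire and Singer [9] proposed learning a preference function and then converting it to an order. Balcan et al. [10] obtained a factor 2 for bipartite ranking. Ailon and Mohri [11] improved this to 1 and obtained a factor 2 for general rankings. These are the closest predecessors of our theorems. They order a single list, whereas a metric must order all the overlapping lists consistently.

### 2.3 Feedback Arc Sets and Property Testing

The best published approximation ratio for minimum feedback arc set is $O(\log n\log\log n)$ [12], [13]. Applied to all triplets of $n$ images, it repairs a predictor within that factor when the truth has no ties. This takes $\mathrm{poly}(n)$ time and does not cover unseen images.

Consistency with a metric is a hereditary property of directed hypergraphs. It is therefore testable by a general theorem of Austin and Tao [14], which gives no polynomial bound.

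Our proofs borrow three techniques. Stability through regularization follows Bousquet and Elisseeff [15]. Our ball carving uses Bartal's exponential radii [16] and the doubly exponential scales of Seymour [12] and Bringmann et al. [17]. Theorem 2 uses conditioning to remove correlations, as in [18], in the pattern of the Aldous–Hoover representation [19].

## 3 Preliminaries

### 3.1 Problem Setting

Let $X$ be a finite set, such as all images of a given resolution, and let $\mu$ be a distribution on $X$. In probabilities and expectations, $x,y,z,u,v$ are independent draws from $\mu$. We write $xy$ for an unordered pair and $t_+=\max(t,0)$.

A *relevance* is a symmetric function $r:X^2\to\mathbb R$ with $r(x,x)\ge r(x,y)$ for all $x,y$. Put
$$\omega_r(x,y,z)=\mathbf 1\{r(x,y)>r(x,z)\}.$$
A *predictor* is a function $h:X^3\to[0,1]$ with $h(x,y,z)+h(x,z,y)=1$. Its value is the probability of ranking $y$ behind $z$ for the query $x$. The errors of a predictor $h$ and a metric $d$ are
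$$\mathrm{err}_r(h)=\mathbb E[\omega_rh],\qquad \mathrm{err}_r(d)=\mathbb E\big[\omega_r\mathbf 1\{d(x,y)\ge d(x,z)\}\big].$$
Thus ties of $r$ are free, while ties of $d$ count as errors.

A *reduction* receives $\delta\in(0,\frac1{10}]$, samples from $\mu$, and an oracle for $h$. It has no access to $r$. It describes a random metric $d$ on $X$, whose values are computed with further oracle calls. A sample, an oracle call, and a draw or comparison of a real random number each count as one step. In statements about time, $h$ is rational and polynomial dependence on its bit length is understood.

### 3.2 Symmetric Labels and Metrics

It suffices to construct a symmetric $g:X^2\to[R]$. Set $d(x,x)=0$ and $d(x,y)=1+g(x,y)/R$ for $x\ne y$. This is a metric. If $\omega_r=1$, then $z\notin\{x,y\}$, and the case $y=x$ is ranked correctly. Hence
$$\mathrm{err}_r(d)=\mathbb E\big[\omega_r\mathbf 1\{x,y,z\text{ distinct},\ g(x,y)\ge g(x,z)\}\big].\tag{1}$$

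The matrix with unit diagonal and off-diagonal entries $(2-d(x,y))/|X|$ is diagonally dominant. It is therefore a positive semidefinite kernel, and its Euclidean distance orders pairs exactly as $d$ does. By this standard observation, our upper bounds also hold for Euclidean metrics of unrestricted dimension.

### 3.3 Fractional Orders

For a finite set $E$, let $\mathcal D$ be the polytope of $[0,1]$-valued functions on ordered pairs of distinct elements that satisfy
$$\rho(e,e'')\le\rho(e,e')+\rho(e',e'')$$
for all distinct $e,e',e''$. It contains $\mathbf 1\{r(e)>r(e')\}$ for every $r:E\to\mathbb R$.

A *fractional order* is an $\ell\in\mathcal D$ with $\ell(e,e')+\ell(e',e)=1$. We read $\ell(e,e')$ as the degree to which $e$ comes after $e'$. Given this identity, the triangle inequality is equivalent to
$$\ell(e,e')+\ell(e',e'')+\ell(e'',e)\ge1.\tag{2}$$

## 4 The Reduction

We first replace $h$ by a fractional order that can be evaluated on new images. We then round it, once on all pairs and once within each query. Finally we glue the two roundings into a symmetric function.

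### 4.1 A Stable Fractional Order

For a tuple $V=(x_1,\dots,x_n)$ with $n\ge4$, let $E$ consist of the two-element subsets of $[n]$. Repeated images keep separate indices. Fix $\lambda\in(0,1]$. With averages taken over distinct indices, define
$$F_V(\ell)=\max_{\rho\in\mathcal D}\ \operatorname*{avg}_{i,j,l}\ \rho(ij,il)\big[\ell(ij,il)-2h(x_i,x_j,x_l)\big]+\lambda\|\ell\|^2,\tag{3}$$
$$\|\ell\|^2=\operatorname*{avg}_{i,j,l}\ell(ij,il)^2+\operatorname*{avg}_{i,j,i',j'}\ell(ij,i'j')^2.$$
Let $\ell^V$ minimize $F_V$ over fractional orders. It is unique, so permuting $V$ permutes $\ell^V$ accordingly. Dualizing the inner linear program turns (3) into a convex quadratic program, which is solvable exactly in polynomial time [20].

**Proposition 1.** For every $\rho\in\mathcal D$,
$$\operatorname{avg}\rho(ij,il)\,\ell^V(ij,il)\le2\operatorname{avg}\rho(ij,il)\,h(x_i,x_j,x_l)+2\lambda.$$

*Proof.* Since $\|\ell\|^2\le2$, it suffices to find an $\ell$ for which the maximum in (3) is at most zero. By the minimax theorem, we may let $\ell$ depend on $\rho$. For $t>0$, put $\rho_t=\rho+t$ and
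$$\ell(e,e')=\frac{\rho_t(e',e)}{\rho_t(e,e')+\rho_t(e',e)}.$$
By the triangle inequality for $\rho_t$, each of the three denominators in (2) is at most the sum of the three numerators. So $\ell$ is a fractional order.

Group the triples $(i,j,l)$ and $(i,l,j)$, and let $a,b$ be their two values of $\rho$. Together they contribute at most $2\min(a,b)+2t$ to the sum of $\rho\ell$. They contribute at least $\min(a,b)$ to the sum of $\rho h$. Let $t\to0$. ∎

**Proposition 2.** Let $V$ consist of at least $k\ge4$ independent draws from $\mu$, and let $V'$ add one more. For any fixed distinct $e,e'\in E$,
$$\mathbb E\,|\ell^{V'}(e,e')-\ell^V(e,e')|\le\eta:=\sqrt{32/(\lambda k)}.$$

*Proof.* Every $\rho\in\mathcal D$ extends to $V'$ by setting all new entries to 1. Every fractional order extends by placing the new pairs last, in a fixed order.

The new index occurs in at most a fraction $3/k$ of the triples and $4/k$ of the quadruples. The terms of the first average in (3) lie in $[-2,1]$. Hence $|F_{V'}(\ell)-F_V(\ell|_V)|\le16/k$ for every fractional order $\ell$ on $V'$.

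Apply this to $\ell^{V'}$ and to an extension of $\ell^V$. Strong convexity then gives
$$\lambda\big\|\ell^{V'}|_V-\ell^V\big\|^2\le F_V(\ell^{V'}|_V)-F_V(\ell^V)\le32/k.$$
By exchangeability, all terms within either average defining the norm have the same expectation. Jensen's inequality completes the proof. ∎

Draw a tuple $Z$ of $k$ independent landmarks from $\mu$ and define
$$A(x,y,z)=\ell^{(Z,x,y,z)}(xy,xz),\qquad G(xy,uv)=\ell^{(Z,x,y,u,v)}(xy,uv).$$
Then $A(x,y,z)+A(x,z,y)=1$ and $G(e,e')+G(e',e)=1$. Proposition 1 and exchangeability give, for every relevance $r$,
$$\mathbb E[\omega_rA]\le2\,\mathrm{err}_r(h)+2\lambda.\tag{4}$$

The functions $A$ and $G$ also satisfy three approximate triangle inequalities:
$$\mathbb E\big(G(xy,uv)-G(xz,uv)-A(x,y,z)\big)_+\le4\eta,\tag{5}$$
$$\mathbb E\big(A(x,y,u)-A(x,z,u)-A(x,y,z)\big)_+\le3\eta,\tag{6}$$
$$\mathbb E\big(G(ux,yv)-A(x,u,y)-A(y,x,v)\big)_+\le2\eta.\tag{7}$$
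To prove each one, compare its three terms with the minimizer on $Z$ together with all the images that appear. That minimizer satisfies the triangle inequality exactly. By Proposition 2, each image added to a term costs at most $\eta$.

### 4.2 Ordered Partitions from a Sample

Let $\Omega$ be a finite set, and let $L:\Omega^2\to[0,1]$ satisfy $L(a,b)+L(b,a)=1$. Take pivots $v_1,\dots,v_N\in\Omega$, and write $\#C$ for the number of pivots in $C$, with multiplicity.

Fix $\beta\le1/100$. Put $p_i=(3/4)^{2^i}$ and let $J$ be the least index with $p_J\le\beta$, so that $p_J>\beta^2$. Set
$$t_i=0.2-0.1\,i/J,\qquad\gamma_i=10J\ln(1/p_i).$$

**Algorithm 1: SPLIT$(C)$**

1. Let $n=\#C$. If $n\le\beta N$, declare $C$ a cell and stop.
2. Choose a multiset $Q$ of $O(\log N)$ pivots in $C$, and put $\psi(a)=\operatorname{avg}_{q\in Q}L(a,q)$. For each pivot $a$, the value $\psi(a)$ must be within $0.05$ of the average over all pivots in $C$.
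3. Draw $\theta$ uniformly from $[0.45,0.55]$. Place $C^-=\{a\in C:\psi(a)\le\theta\}$ before $C^+=C\setminus C^-$.
4. Set $U=C^+$, and write $B(v,t)=\{a\in U:L(v,a)\le t\}$ for the current $U$. In round $i=1,\dots,J$, repeat the following while some pivot $v\in U$ has $\#B(v,t_i)>p_in$:
   - Draw $t\in[t_i,t_{i-1}]$ with density proportional to $e^{-\gamma_it}$.
   - Remove $B(v,t)$ from $U$, place it directly after what remains of $U$, and call SPLIT on it.

   After round $J$, declare $U$ a cell.
5. Treat $C^-$ in the same way, using $L(a,v)$ in place of $L(v,a)$ and placing each ball directly before the remainder.

The multiset $Q$ exists by Hoeffding's inequality and a union bound. The method of conditional expectations finds it in polynomial time [21]. Let $\pi(a)$ be the position of the cell containing $a$ after SPLIT$(\Omega)$.

**Proposition 3.** There are $N,K\le\mathrm{poly}(1/\beta)$ and $\Gamma=O(\log\frac1\beta\log\log\frac1\beta)$ such that $\pi$ takes values in $[K]$, can be evaluated in $\mathrm{poly}(1/\beta)$ time with an oracle for $L$, and has the following properties.

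(a) For any fixed pivots and any $a,b\in\Omega$,
$$\Pr[\pi(a)>\pi(b)]\le\Gamma\max_j\big(L(a,v_j)-L(b,v_j)\big)_+.$$

(b) If the pivots, $a$ and $b$ are independent draws from one distribution, then
$$\Pr[\pi(a)=\pi(b),\ L(a,b)\le0.1]\le4\beta.$$

*Proof.* **Size.** For a pivot $v\in C^+$, the average of $L(v,q)$ over pivots $q\in C$ is at least $0.4$. So at most $3n/4=p_0n$ of them have $L(v,q)\le0.2$. The same holds in $C^-$ with the arguments of $L$ reversed.

Together with the stopping rule of each round, this shows that a ball removed in round $i$ satisfies
$$p_in<\#B\le p_{i-1}n.\tag{8}$$
Thus at most $D=1+\log_{4/3}(1/\beta)$ nested calls pass step 1. Each ball holds more than $\beta^3N$ pivots, and balls at the same depth are disjoint. There are therefore at most $D\beta^{-3}$ balls and at most $K=\lceil2+2D\beta^{-3}\rceil$ cells. Note that $K$ does not depend on $N$.

**Part (a).** Call the maximum $\Delta$. An execution of step 3 puts $a$ after $b$ with probability at most $10\Delta$.

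A draw in step 4 puts $a$ after $b$ only if $L(v,a)\le t<L(v,b)$. This interval has length at most $\Delta$. On its support, the density of $t$ is
$$f(\tau)=\gamma_i\Big(\Pr[t\ge\tau]+\frac{p_i}{1-p_i}\Big).$$
Since $p_i\le9/16$, the conditional probability of an inversion at this draw is at most
$$\gamma_i\Delta\big(\Pr[a\text{ is removed}\mid\text{past}]+3p_i\big).$$
The round has at most $1/p_i$ draws and removes $a$ at most once. Given the history at its start, it therefore causes an inversion with probability at most $4\gamma_i\Delta$. Step 5 is symmetric, with $b$ as the removed element.

Consider the nested calls that contain both elements and pass step 1. Suppose that one with $n$ pivots is followed by one with $n'$ pivots, created in round $i$. By (8),
$$\sum_{j=1}^i\ln(1/p_j)\le4\ln(1/p_{i-1})\le4\ln(n/n').$$
These terms telescope to at most $4\ln(1/\beta)$. The last such call contributes at most $2\ln(1/p_J)\le4\ln(1/\beta)$. Summing the conditional probabilities proves (a) with $\Gamma=10D+320J\ln(1/\beta)$.

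**Part (b).** Call an ordered pair $(a,b)$ *bad* if it lies in one cell and $L(a,b)\le0.1$. By the stopping rules, each cell $C$ contains at most $\beta N\cdot\#C$ bad pairs of pivots. So there are at most $\beta N^2$ in total.

Fix the stream of uniform random numbers used for the thresholds. Record a run by listing the indices of the centers and of the members of each $Q$, with markers where rounds and calls end. This record has length at most $M=O(K(\log N+J))$. The record and the pivots that it names determine the partition.

Fix a possible record and condition on its named pivots. The other pivots remain independent. Let $c$ be the probability that a fresh pair is bad for the resulting partition. By Hoeffding's inequality for U-statistics [22], the fraction of bad pairs among distinct unnamed pivots is below $c-\beta$ with probability at most
$$\exp\big(-2\beta^2\lfloor(N-M)/2\rfloor\big).$$

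There are at most $(N+O(1))^M$ records. Choose $N=\mathrm{poly}(1/\beta)$ so that $M\le N/10$ and the union bound is at most $\beta$. For the actual record, the fraction is at most $2\beta$. Hence $c\le3\beta$ with probability at least $1-\beta$. ∎

### 4.3 Gluing the Queries

A partition of pairs alone does not settle enough triplets. The two pairs in a triplet share an image, so a cell of tiny measure can still contain all the comparisons made for one query. We settle these with a separate order for each query. The next proposition combines those orders, provided that comparisons rarely continue from one query into another.

**Proposition 4.** Let $\pi:X^2\to[K]$ be symmetric, and let $\pi_x:X\to[K]$ be given for each $x$. Let $\mathcal T$ be a set of triplets $(x,y,z)$ that satisfy $\pi(xy)=\pi(xz)$ and $\pi_x(y)<\pi_x(z)$. Put
$$\chi=\Pr[(x,u,y)\in\mathcal T,\ (y,x,v)\in\mathcal T].$$
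There is a symmetric $g:X^2\to[K(K+2)]$ such that $\pi(xy)<\pi(xz)$ implies $g(x,y)<g(x,z)$, and
$$\Pr[(x,y,z)\in\mathcal T,\ g(x,y)\ge g(x,z)]\le\sqrt\chi.$$
With $s$ fresh samples, $g$ can instead be evaluated using $O(s)$ membership tests for $\mathcal T$. This adds at most $s^{-1/2}$ to the bound in expectation.

*Proof.* Define
$$\mathrm{in}(x,y)=\Pr_u[(x,u,y)\in\mathcal T],\qquad\mathrm{out}(x,y)=\Pr_u[(x,y,u)\in\mathcal T].$$
Then $\mathbb E[\mathrm{in}(x,y)\,\mathrm{out}(y,x)]=\chi$. Let $b(x,y)=\mathbf 1\{\mathrm{in}(x,y)\le\mathrm{out}(y,x)\}$ and set
$$\varphi(x,y)=\begin{cases}0&\text{if }b(x,y)=b(y,x)=1,\\ \pi_x(y)&\text{if }b(x,y)=0,\ b(y,x)=1,\\ \pi_y(x)&\text{if }b(x,y)=1,\ b(y,x)=0,\\ K+1&\text{if }b(x,y)=b(y,x)=0.\end{cases}$$
This function is symmetric. Take $g=(K+2)(\pi-1)+\varphi+1$, which respects the order of $\pi$.

Let $(x,y,z)\in\mathcal T$. If $b(y,x)=1$, then $\varphi(x,y)\le\pi_x(y)$. If $b(x,z)=0$, then $\varphi(x,z)\ge\pi_x(z)$. So the triplet fails only if $b(y,x)=0$ or $b(x,z)=1$. After renaming variables, the probability of failure is at most
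$$\mathbb E\big[\mathrm{out}(y,x)(1-b(x,y))+\mathrm{in}(x,y)\,b(x,y)\big]=\mathbb E\min\{\mathrm{in}(x,y),\mathrm{out}(y,x)\}\le\sqrt\chi.$$

For the sampled version, define $b$ from empirical frequencies on one shared sample of size $s$. The selected quantity exceeds the minimum by at most the sum of two estimation errors. Each has expectation at most $1/(2\sqrt s)$. ∎

### 4.4 The Complete Algorithm

**Algorithm 2: Conversion of a predictor to a metric**

INPUT: $\delta$, samples from $\mu$, and an oracle for $h$.

1. Set $\beta=\delta^2/100$ and take $N,K,\Gamma$ from Proposition 3. Set $\alpha=2\Gamma+25$, $\lambda=\delta/(4\alpha)$ and $s=\lceil1/\beta\rceil$. Choose the least $k$ for which $\eta\le\beta/(20\Gamma N)$.
2. Draw the $k$ landmarks $Z$, which define $A$ and $G$.
3. Draw $N$ independent pairs of images as pivots. Run Algorithm 1 on unordered pairs, including pairs $xx$, with $L=G$. Call the result $\pi$.
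4. Draw $N$ images as pivots, and store a stream of random numbers. For any $x$, let $\pi_x$ be the result of Algorithm 1 on $X$ with these inputs and $L=A(x,\cdot,\cdot)$.
5. Apply Proposition 4, with $s$ fresh samples, to
$$\mathcal T=\{(x,y,z):\pi(xy)=\pi(xz),\ \pi_x(y)<\pi_x(z),\ A(x,y,z)\le0.04\}.$$

OUTPUT: the metric $d$ obtained from $g$ as in Section 3.2.

*Remark.* All parameters are polynomial in $1/\delta$. Evaluating $d(x,y)$ requires only $\pi$, $\pi_x$, $\pi_y$ and $O(s)$ membership tests. It therefore solves $\mathrm{poly}(1/\delta)$ instances of (3), each on at most $k+4$ images.

## 5 Theoretical Analysis

We first bound the error of Algorithm 2.

**Theorem 1.** In the setting of Section 3.1, Algorithm 2 uses $\mathrm{poly}(1/\delta)$ samples and $\mathrm{poly}(1/\delta)$ time per distance. For every $\mu$, every predictor $h$ and every relevance $r$,
$$\mathbb E\,\mathrm{err}_r(d)\le2\alpha\,\mathrm{err}_r(h)+\delta,\qquad\alpha=O\Big(\log\frac1\delta\log\log\frac1\delta\Big).$$

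*Proof.* Fix any $\omega:X^3\to[0,1]$ and put $a=\mathbb E[\omega A]$. If $g(x,y)\ge g(x,z)$, then one of the following five events occurs. We bound the expectation of $\omega$ times the indicator of each.

1. $A(x,y,z)>0.04$. This contributes at most $25a$.
2. $\pi(xy)>\pi(xz)$. The maximum in Proposition 3(a) is at most
$$A(x,y,z)+\sum_j\big(G(xy,v_j)-G(xz,v_j)-A(x,y,z)\big)_+.$$
By (5), the contribution is at most $\Gamma(a+4N\eta)$.
3. $\pi_x(y)>\pi_x(z)$. In the same way, (6) gives at most $\Gamma(a+3N\eta)$.
4. $\pi_x(y)=\pi_x(z)$ and $A(x,y,z)\le0.04$. Conditioning on $Z$ and $x$, Proposition 3(b) gives at most $4\beta$.
5. The triplet lies in $\mathcal T$ and fails. Proposition 4 gives at most $\sqrt{\mathbb E\chi}+s^{-1/2}$.

To bound $\chi$, suppose that $(x,u,y)$ and $(y,x,v)$ both lie in $\mathcal T$. Then $\pi(ux)=\pi(yv)$. Either $G(ux,yv)\le0.1$, or the expression inside (7) exceeds $0.02$. The pairs $ux$ and $yv$ are independent, so Proposition 3(b) and Markov's inequality give $\mathbb E\chi\le4\beta+100\eta\le9\beta$.

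Adding the five bounds gives
$$\mathbb E\big[\omega\mathbf 1\{g(x,y)\ge g(x,z)\}\big]\le\alpha a+5\beta+4\sqrt\beta\le\alpha\,\mathbb E[\omega A]+\delta/2.\tag{9}$$
Take $\omega=\omega_r$ and use (1) and (4). ∎

We next remove the limit on computation.

**Theorem 2.** In the same setting, there is a reduction with unrestricted computation that uses $\mathrm{poly}(1/\delta)$ samples and $\mathrm{poly}(1/\delta)$ oracle calls per distance, and satisfies
$$\mathbb E\,\mathrm{err}_r(d)\le2\,\mathrm{err}_r(h)+\delta$$
for every $\mu$, $h$ and $r$.

*Proof.* We choose new parameters $K\ge6$, $\lambda\le1$, $a_0$ and $k$ at the end. Put $R=K(K+2)$, $c_0=2a_0^2$ and $w=a_0+c_0+3$, and assume $k\ge\max(K,w)$.

**Step 1: Few labels suffice.** Let $\prec$ be a total order on the pairs of $[n]$, where $n\ge K$. Extend it arbitrarily to the pairs $ii$. Under the uniform distribution on $[n]$, set
$$\pi(ij)=\lceil K\Pr[uv\preceq ij]\rceil,\qquad\pi_i(j)=\lceil K\Pr[iu\preceq ij]\rceil.$$
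Every level set has measure at most $2/K$. Apply Proposition 4 with the largest permitted $\mathcal T$, for which $\chi\le2/K$. Then
$$\Pr[ij\prec il,\ g(ij)\ge g(il)]\le2/K+\sqrt{2/K}.$$
Conditioning on distinct indices at most doubles this probability, leaving it at most $5/\sqrt K$.

**Step 2: A stable random labeling.** Let $V$ have at least $k$ entries. For a distribution $P$ on labelings $g:E\to[R]$, let $P_W$ be its marginal on the pairs inside an index set $W$. With $H$ denoting entropy, minimize
$$F'_V(P)=\max_{r:E\to\mathbb R}\operatorname*{avg}_{i,j,l}\mathbf 1\{r(ij)>r(il)\}\big(P[g(ij)\ge g(il)]-2h(x_i,x_j,x_l)\big)-\frac{\lambda}{w^2\ln R}\operatorname*{avg}_{|W|=w}H(P_W).$$

We claim that the maximum is at most $5/\sqrt K+\lambda$ at a minimizer. Given a distribution on $r$, put $\rho(e,e')=\Pr[r(e)>r(e')]$. Draw independent copies $r_1,r_2,\dots$ and sort $E$ in decreasing lexicographic order, breaking remaining ties by a fixed order. Then $e$ comes after $e'$ with probability
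$$\frac{\rho(e',e)}{\rho(e,e')+\rho(e',e)}$$
whenever the denominator is positive.

The calculation in Proposition 1 shows that this random order has payoff at most zero. Step 1 turns it into a labeling with payoff at most $5/\sqrt K$. The claim follows from the minimax theorem, since the entropy term lies in $[-\lambda,0]$.

Let $P^*$ be a minimizer and let $\bar P=(P+P^*)/2$. Pinsker's inequality gives
$$2H(\bar P_W)-H(P_W)-H(P^*_W)\ge\mathrm{TV}(P_W,P^*_W)^2.$$
Since the maximum is convex and $F'_V(\bar P)\ge F'_V(P^*)$,
$$F'_V(P)-F'_V(P^*)\ge\frac{\lambda}{w^2\ln R}\operatorname*{avg}_W\mathrm{TV}(P_W,P^*_W)^2.$$
In particular, all minimizers have the same marginals on sets of at most $w$ indices.

Restricting a distribution from $V'$ to $V$ changes the objective by at most $(9+w)/k$, and every distribution on $V$ extends to $V'$. As in Proposition 2, adding a random image therefore moves any fixed such marginal by at most
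$$\eta'=\sqrt{2(9+w)w^2\ln R/(\lambda k)}$$
in expected total variation.

Draw $k$ landmarks $Z$. For a tuple $W$ of at most $w$ further images, let $P[W]$ be the marginal on $W$ of a minimizer for $(Z,W)$.

**Step 3: Local sampling.** Choose $a\in[a_0]$ and $c\in[c_0]$ uniformly and independently. Draw tuples $Y$ and $Y'$ of $a$ and $c$ images. Let $\sigma_0$ denote the labels of the pairs inside $Y\cup Y'$ that meet $Y$. Let $\sigma_x$ denote the labels between $x$ and $Y$. Generate the following, using independent randomness for each draw:

- $\sigma_0$, from $P[Y,Y']$;
- for each image $x$, the vector $\sigma_x$, from $P[Y,Y',x]$ conditioned on $\sigma_0$;
- for each pair $xy$, the label $g(xy)$, from $P[Y,Y',x,y]$ conditioned on $\sigma_0,\sigma_x,\sigma_y$.

Conditional laws on null events are arbitrary. Computing $g(xy)$ queries $h$ only on $Z\cup Y\cup Y'\cup\{x,y\}$.

**Step 4: Error of the sampler.** For comparison, place $Y,Y',x,y,z$ among $w$ independent images $W$, and draw one labeling from $P[W]$. By Step 2 and exchangeability, this reference labeling has expected error at most $2\,\mathrm{err}_r(h)+5/\sqrt K+\lambda$.

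In the reference experiment, condition all entropies on $Z$ and $W$, and define
$$f_0(a,c)=H(\sigma_x\mid\sigma_0),\qquad f(a,c)=H(g(xy)\mid\sigma_0,\sigma_x,\sigma_y).$$
Reveal $\sigma_0,\sigma_x,\sigma_y,\sigma_z,g(xy),g(xz)$ in this order. Call the variables on which Step 3 conditions a draw its *parents*. We bound the mutual information between each variable and its other predecessors, given its parents.

- For $\sigma_0$ and $\sigma_x$, it is zero.
- For $\sigma_y$ and $\sigma_z$, it is at most $f_0(a,c)-f_0(a,c+2)$. Indeed, revealing $\sigma_x$ is the same as adding $x$ to $Y'$.
- For the last two variables, it is at most $f(a,c)-f(a+1,c)$. Indeed, adding the third image to $Y$ reveals all their predecessors.

We have $0\le f_0\le a_0\ln R$ and $0\le f\le\ln R$. By telescoping, each bound averages to at most $(\ln R)/a_0$ over $a$ and $c$. By Pinsker's inequality, discarding all predecessors other than parents changes the joint law by at most $3\sqrt{(\ln R)/a_0}$ in expected total variation.

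It remains to replace the conditional laws from $P[W]$ by those of Step 3. The average total variation between two conditional laws is at most twice that between the joint laws. Each of the six replacements therefore costs at most $2w\eta'$.

For distinct $x,y,z$, the resulting process is exactly the sampler. By (1),
$$\mathbb E\,\mathrm{err}_r(d)\le2\,\mathrm{err}_r(h)+\frac5{\sqrt K}+\lambda+3\sqrt{\frac{\ln R}{a_0}}+12w\eta'.$$
Choose $K,1/\lambda,a_0,k$ in this order, each polynomial in $1/\delta$, so that each of the last four terms is at most $\delta/4$. ∎

Finally, we prove lower bounds. Say that a reduction has *factor* $a(\delta)$ if it always satisfies $\mathbb E\,\mathrm{err}_r(d)\le a(\delta)\,\mathrm{err}_r(h)+\delta$.

**Theorem 3.** The following hold even for predictors given by an asymmetric similarity function.

(a) For each $a<2$, there is a $\delta>0$ at which no reduction has factor $a$.

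(b) A $\mathrm{poly}(1/\delta)$-time reduction of factor $a(\delta)$ yields a randomized polynomial-time algorithm for minimum feedback arc set with expected ratio $a(n^{-3})+2$. Here $n$ is the number of arcs plus twice the number of vertices.

*Proof.* Take a directed graph without loops. Let $X$ contain two points $v,v'$ for each vertex and one point for each arc, and let $\mu$ be uniform. The *special* pairs are the pairs $vv'$ and, for each arc $c=(u,v)$, the pairs $uc$ and $vc$.

For each query, $h$ ranks the query first, its special partners next, and all other points last. The partners of a vertex $v$ are ordered as its incoming arcs, then $v'$, then its outgoing arcs. The partners of an arc $(u,v)$ are ordered as $u$, then $v$. Remaining choices follow a fixed order.

For a numbering $\sigma$ of the vertices by $1,2,\dots$, define a relevance by
$$r_\sigma(vv')=-3\sigma(v),\qquad r_\sigma(uc)=-3\sigma(u)-1,\qquad r_\sigma(vc)=-3\sigma(v)+1,$$
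where $c=(u,v)$. Give the diagonal the value zero, and give all other pairs one common value below these. The predictor errs on exactly one triplet for each backward arc of $\sigma$, and nowhere else.

Say that a metric $d$ *breaks* the arc $c=(u,v)$ unless
$$d(u,u')<d(u,c)<d(c,v)<d(v,v').$$
The broken arcs form a feedback arc set. Each broken forward arc causes an error of $d$ under $r_\sigma$, and so does each unbroken backward arc. Different arcs give different triplets.

For (a), take a directed cycle of length $l\ge3$. Choose $\sigma$ uniformly among its $l$ rotations, each of which has one backward arc. The input to the reduction does not depend on $\sigma$. If $t\ge1$ arcs are broken, the average number of errors is at least
$$t+1-2t/l\ge2-2/l.$$
Thus $a+\delta n^3\ge2-2/l$. This fails when $l$ is large and $\delta$ is then taken small.

For (b), we may assume that the optimum $\mathrm{OPT}$ is at least 1. Run the reduction with $\delta=n^{-3}$ and return the broken arcs. Applying its guarantee to an optimal $\sigma$ bounds their expected number by $\mathrm{OPT}+a(\delta)\,\mathrm{OPT}+1$. ∎

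*Remark.* By (b), a factor $o(\log\frac1\delta\log\log\frac1\delta)$ in Theorem 1 would improve the ratio of [12], [13]. Under the Unique Games Conjecture, every constant-factor approximation of minimum feedback arc set is NP-hard [23]. Assuming that conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no efficient reduction has a constant factor. A recent preprint [24] states this hardness without the conjecture for directed feedback vertex set, which is equivalent for approximation [13]. For ranking a single list, in contrast, QuickSort attains the factor 2 efficiently [11].

## 6 Consequences

### 6.1 Online Multiple Kernel Similarity

Fix a relevance $r$ with $p=\mathbb E\,\omega_r>0$. Draw training triplets independently from $\mu^3$ conditioned on $\omega_r=1$. For equally likely classes, such a triplet consists of two images from one class and a third from another. The error of $d$ on a fresh training triplet is $\mathrm{err}_r(d)/p$.

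**Corollary 1.** Run OMKS with $m$ kernels and discount $1/2$ on $T\ge10$ such triplets. Let $M_i$ be the number of mistakes of kernel $i$. Given $p$ and $\mathrm{poly}(T/p)$ unlabeled images, one can construct a metric with
$$\frac{\mathbb E\,\mathrm{err}_r(d)}p\le O\Big(\log\frac Tp\log\log\frac Tp\Big)\cdot\frac{\mathbb E\min_iM_i+\ln m+1}{T}.$$
Each distance takes $\mathrm{poly}(m,T/p)$ time and kernel evaluations.

*Proof.* Let $h$ average the predictions of the kernel learners over all $T$ rounds, using the normalized weights held at the start of each round and splitting ties equally. The Hedge bound [25] states that the cumulative weighted number of mistakes is at most $2(\ln2\cdot\min_iM_i+\ln m)$. Each triplet is independent of the predictors used in its round, so
$$\mathbb E\,\mathrm{err}_r(h)/p\le2\big(\mathbb E\min_iM_i+\ln m\big)/T.$$
Apply Theorem 1 with $\delta=p/T$. ∎

The single-kernel mistake bound of [2] can be substituted for $M_i$. Its comparison operator need not be symmetric or positive semidefinite.

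### 6.2 Testing Consistency with a Metric

Let $\mu$ be uniform, and let $h$ take values in $\{0,1\}$ on distinct triplets. Each answer $h(x,y,z)=0$ imposes the constraint $d(x,y)<d(x,z)$.

**Corollary 2.** Let $\varepsilon\le1/5$, and suppose that every metric on $X$ violates at least $\varepsilon|X|^3$ constraints. With probability at least $2/3$, no metric satisfies all the constraints within a random sample of $\mathrm{poly}(1/\varepsilon)$ images.

*Proof.* We may set $h(x,x,z)=0$ and $h(x,z,x)=1$ for $z\ne x$. Let $\omega$ indicate the constraints, and use Algorithm 2 with $\delta=\varepsilon/2$. Let $q$ be the probability that $k+3$ random images admit no consistent metric.

When a consistent metric $d_0$ exists, apply Proposition 1 to $\rho(e,e')=\mathbf 1\{d_0(e)<d_0(e')\}$. On this sample, $\rho\ge\omega$ and $\rho h=0$. By exchangeability, $\mathbb E[\omega A]\le2\lambda+q$.

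Now (9) gives $\varepsilon\le\alpha q+\delta$, so $q\ge\varepsilon/(2\alpha)$. Take the union of $O(\alpha/\varepsilon)$ independent samples. ∎

## 7 Conclusions

For independently sampled images and symmetric relevance, the metric constraint can be dropped during learning and restored afterwards without labels. Up to an additive $\delta$, the optimal loss is a factor of 2. In polynomial time, a nearly logarithmic factor suffices.

These results are theoretical. The polynomials have large degree, and we report no experiments. The metric preserves comparisons but carries no guarantee on dimension or on the magnitudes of distances. It remains open to find a practical reduction, and to obtain a low-dimensional embedding when the true relevance has one.

## References

[1] G. Chechik, V. Sharma, U. Shalit, and S. Bengio, "Large scale online learning of image similarity through ranking," *JMLR*, 2010.

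[2] H. Xia, S. C. H. Hoi, R. Jin, and P. Zhao, "Online multiple kernel similarity learning for visual search," *IEEE TPAMI*, 2014.

[3] B. McFee and G. Lanckriet, "Learning multi-modal similarity," *JMLR*, 2011.

[4] J. D. Baron and R. W. R. Darling, "K-nearest neighbor approximation via the friend-of-a-friend principle," arXiv:1908.07645.

[5] F. Wang, W. Zuo, L. Zhang, D. Meng, and D. Zhang, "A kernel classification framework for metric learning," arXiv:1309.5823.

[6] M. Kleindessner and U. von Luxburg, "Kernel functions based on triplet comparisons," *NIPS*, 2017.

[7] L. Jain, B. Mason, and R. Nowak, "Learning low-dimensional metrics," *NIPS*, 2017.

[8] G. Tatli, Y. Chen, B. Mason, R. Nowak, and R. K. Vinayak, "Metric learning in an RKHS," arXiv:2508.04476.

[9] W. Cohen, R. Schapire, and Y. Singer, "Learning to order things," *JAIR*, 1999.

[10] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. Sorkin, "Robust reductions from ranking to classification," *COLT*, 2007.

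[11] N. Ailon and M. Mohri, "An efficient reduction of ranking to classification," *COLT*, 2008.

[12] P. Seymour, "Packing directed circuits fractionally," *Combinatorica*, 1995.

[13] G. Even, J. Naor, B. Schieber, and M. Sudan, "Approximating minimum feedback sets and multicuts in directed graphs," *Algorithmica*, 1998.

[14] T. Austin and T. Tao, "Testability and repair of hereditary hypergraph properties," *Random Structures & Algorithms*, 2010.

[15] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, 2002.

[16] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," *FOCS*, 1996.

[17] K. Bringmann, N. Fischer, B. Haeupler, and R. Latypov, "Near-optimal directed low-diameter decompositions," arXiv:2502.05687.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

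[19] D. Aldous, "Representations for partially exchangeable arrays of random variables," *J. Multivariate Analysis*, 1981.

[20] M. Kozlov, S. Tarasov, and L. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, 1980.

[21] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *JCSS*, 1988.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.

[23] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar, "Beating the random ordering is hard: Every ordering CSP is approximation resistant," *SIAM J. Computing*, 2011.

[24] OpenAI, "Constant-factor hardness of directed feedback vertex set," preprint, github.com/openai/math, 2026.

[25] Y. Freund and R. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *JCSS*, 1997.
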